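# How often must a belief-space planner re-plan? Sharp counts for deterministic dynamics and Gaussian sensor noise

Claude

*Autonomous unpublished manuscript*

**Abstract** A belief-space re-planner executes an open-loop plan and occasionally replaces it in the light of new observations. We ask how many replacements are needed to come within $\varepsilon$ of the best feedback policy, in the same number of time steps, on a task with reward in $[0,1]$. We answer this for deterministic dynamics and additive Gaussian observation noise, without assuming stability, reversibility or Gaussian beliefs. For small $\varepsilon$, in the worst case over systems, tasks and horizons, the number is $\Theta(N/\varepsilon)$ for beliefs on $N\ge2$ hypotheses. It is $\Theta(d^{3/2}/\varepsilon)$ for observations that are linear in $d$ unknowns, with unit variance and unit sensing energy per unknown. For nonlinear observations of a point of the $n$-torus with bounded total Sobolev $H^s$ energy, it is $\Theta(1/\varepsilon)$ if $s>n$, $\Theta(\varepsilon^{-n/s})$ if $n/2<s<n$, and unbounded if $s<n/2$. If each re-plan costs $\kappa$, the worst-case loss is $\Theta(\sum_i\min\{p_i,\sqrt{\kappa p_i}\})$ for every discrete belief $p$ with no mass above $1/2$. One algorithm gives all the upper bounds. It takes the feedback policy as given and needs no monitoring while a plan executes.

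## 1 Introduction

A common way to control a partially observed robot is to plan against predicted observations, execute the plan open loop, and plan again when the predictions fail. Platt, Kaelbling, Lozano-Pérez and Tedrake [11, 12] developed this approach for non-Gaussian beliefs, in systems with deterministic dynamics and Gaussian sensor noise. Their algorithm re-plans when the actual belief diverges from a nominal one, and a similar trigger is used in [14]. Their analysis concerns eventual localization. It leaves aside what the architecture gives up: a feedback policy can react to every observation, while a re-planner reacts only a few times. When actions are irreversible, as pushing a box may be, a late reaction cannot be repaired.

Earlier work on infrequent feedback uses other assumptions or other criteria. With noise-free observations, each surprise eliminates hypotheses, which bounds the number of re-plans [3]. Tan, Ghuge and Nagarajan [15] trade the number of rounds against a multiplicative increase in travel cost in that setting. For controlled diffusions with Lipschitz coefficients and costs, the estimate of Krylov [7], as improved by Jakobsen, Picarelli and Reisinger [4], gives accuracy $\varepsilon$ with $O(\varepsilon^{-4})$ changes of a piecewise constant control. Other guarantees are expansions in a small noise parameter [9]. Kong and Indelman [6] give computable bounds that certify when a re-plan may be skipped. Bandit algorithms can keep their regret rates with few updates [1, 10], but their actions do not move a state. We know of no published result that determines how many re-plans are needed to match an arbitrary feedback policy under noisy sensing.

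This paper determines that number for the model of [11]. The table gives the worst-case count for additive loss $\varepsilon$, with rewards in $[0,1]$ and $\varepsilon$ small. The classes are defined in Section 2. No entry depends on the horizon.

| Class of problems | Re-plans |
|---|---|
| $N\ge2$ hypotheses, arbitrary dynamics and sensor | $\Theta(N/\varepsilon)$ |
| Linear in $d$ unknowns, unit variance and energy per unknown | $\Theta(d^{3/2}/\varepsilon)$ |
| Bounded $H^s$ energy in dimension $n$, $s>n$ | $\Theta(1/\varepsilon)$ |
| The same, $n/2<s<n$ | $\Theta(\varepsilon^{-n/s})$ |
| The same, $0\le s<n/2$ | unbounded |

The rate $1/\varepsilon$ may be unexpected. Under many weak observations the belief moves like a diffusion, so re-planning whenever it has moved by $\varepsilon$ takes about $\varepsilon^{-2}$ re-plans. Our algorithm never resets the nominal belief to the actual one. It holds back a little real evidence and uses it to generate the nominal observations of the next plan.

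Several ingredients are familiar. Splitting a Gaussian observation into independent pieces is known as data fission [8]. Feeding stored observations to a base policy is a device from learning with delayed feedback [5]. One of our updates has the form of the least-mean-squares rule [16], and the extra $\sqrt d$ in the linear case parallels the one in Gaussian sample amplification [2]. Two of our lower bounds use tracking tasks like those in event-triggered estimation [13].

Section 2 states the problem and Section 3 gives the algorithm. Sections 4 and 5 prove the upper and lower bounds.

## 2 Problem Statement

A system has deterministic dynamics $x_{t+1}=f(x_t,u_t)$. After action $u_t$, the controller observes $h(x_{t+1})$ plus Gaussian noise. Let $X$ be the unknown part of the initial state, drawn from a known prior. Since $X$ and the actions determine the trajectory, we can write

$$z_t=a_t(X)+\xi_t,\qquad t=1,\dots,T.\tag{1}$$

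Here $a_t$ is a known function that depends on $u_{1:t}$, and the $\xi_t$ are independent $N(0,1)$ variables. Vector observations reduce to this case by whitening and listing the components one at a time. A re-plan due between two components can wait until the last, since no action intervenes. All maps are assumed measurable.

A task is a reward $R(X,u_{1:T})\in[0,1]$, such as the indicator of a goal region or the probability that a final grasp succeeds. Any choice of $a_t$ and $R$ comes from some system, since the state may record the actions. A *feedback policy* $\mu$ chooses $u_t=\mu_t(z_{1:t-1})$. If it is randomized, we condition on its seed. Let $V^*$ be the supremum of $\mathbb ER$ over feedback policies.

A *re-planning policy* holds a sequence of future actions. After any observation it may replace that sequence, using the whole history and private randomness. Let $K$ be the number of replacements. The algorithm of [11] is such a policy. We call a policy *scheduled* if the time of each re-plan is fixed when the preceding plan is created. It *imitates $\mu$ within $\varepsilon$* if the two laws of $(X,u_{1:T})$ are within $\varepsilon$ in total variation (TV). It then loses at most $\varepsilon$ relative to $\mu$ on every task.

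We consider three classes. The energy bounds must hold along every action sequence.

- **Discrete problems.** The prior $p$ is supported on finitely or countably many hypotheses. The $a_t$ are arbitrary.
- **Linear problems.** We have $a_t(x)=o_t+\langle c_t,\theta(x)\rangle$ for a fixed map $\theta$ into $\mathbb R^d$, with $\mathbb E|\theta(X)|^2\le r^2$ and $\sum_t|c_t|^2\le\Gamma$. The table refers to $r^2=\Gamma=d$.
- **Smooth problems.** The unknown lies in $\mathbb R^n/\mathbb Z^n$, the $a_t$ are continuous, and $\sum_t\|a_t\|_{H^s}^2\le\Gamma$, where $\|a\|_{H^s}^2=\sum_k\max(1,|k|_\infty)^{2s}|\hat a(k)|^2$. The prior is arbitrary. The table refers to fixed $\Gamma\ge1$.

No class restricts how observations or rewards depend on the actions. The energy bounds also permit arbitrarily large $T$, as when a mission of fixed duration is sampled ever faster in white noise.

## 3 Algorithm

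The algorithm runs $\mu$ on *nominal observations* $\bar z_t$ and executes the actions that $\mu$ selects. It generates the $\bar z_t$ from a *reservoir* $y\in\mathbb R^D$ of evidence that $\mu$ has not yet seen. At the start of each plan, given $X$ and the nominal history,

$$y\sim N(A(X),I),$$

where $A$ is a known map. Initially $A=0$ and $y$ is pure noise.

### 3.1 Creating plans

At each step, a rule uses $\bar z_{1:t-1}$ to choose a center $m_t\in\mathbb R$, a vector $v_t\in\mathbb R^D$ and a number $\lambda_t\in[0,1]$. The vectors within one plan must satisfy $\sum|v_t|^2\le1$. The algorithm draws from the reservoir along $v_t$ in place of the signal $\lambda_t(a_t-m_t)$. The mismatch is

$$g_t(x)=\lambda_t\,(a_t(x)-m_t)-\langle A(x),v_t\rangle,\tag{2}$$

where $A$ keeps its value from the start of the plan. Below, $C^+$ is the pseudoinverse, and $\zeta_t,\zeta_t'$ are fresh standard normal variables.

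**Algorithm 1: CreatePlan**

1. Set $C=I$. Repeat steps 2–5 for successive $t$, stopping after a step with $\lambda_t<1$ or $t=T$.
2. Append $u_t=\mu_t(\bar z_{1:t-1})$ to the plan, and obtain $(\lambda_t,v_t,m_t)$ from the rule.
3. Set $\bar w_t=v_t^\top C^+y+(1-v_t^\top C^+v_t)^{1/2}\zeta_t$.
4. Set $y\leftarrow y-v_t\bar w_t$ and $C\leftarrow C-v_tv_t^\top$.
5. If $\lambda_t=1$, set $\bar z_t=m_t+\bar w_t$.

The constraint on the $v_t$ gives $C\succeq v_tv_t^\top$ in step 3. Hence $v_t$ lies in the range of $C$, and the square root is real. The procedure uses no new observation, so the resulting policy is scheduled.

### 3.2 Re-planning

After a plan has been executed, its real observations refill the reservoir.

**Algorithm 2: Re-planning**

1. Call CreatePlan and execute the plan.
2. For each of its steps, set $w_t=\lambda_t(z_t-m_t)+(1-\lambda_t^2)^{1/2}\zeta_t'$.
3. If its last step has $\lambda_t<1$, set $\bar z_t=z_t+\lambda_t(\bar w_t-w_t)$.
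4. Set $y\leftarrow y+\sum v_tw_t$ and $A\leftarrow A+\sum g_tv_t$, summing over the plan.
5. Repeat until time $T$.

Our rules use two kinds of step. A *direct* step has $\lambda_t=0$ and $v_t=0$, so it passes the real observation to $\mu$.

A *balanced* step specifies $D$ homogeneous linear equations in $(\lambda_t,v_t)\in\mathbb R^{1+D}$. We take a nonzero solution with $\lambda_t\ge0$ and multiply it by the largest factor that respects $\lambda_t\le1$ and $\sum|v_t|^2\le1$. If a balanced step has $\lambda_t<1$, its plan has $\sum|v_t|^2=1$. Therefore

$$K\le\sum_{t=1}^T|v_t|^2+\#\{\text{direct steps}\}.\tag{3}$$

### 3.3 Illustration

The following informal example explains the rate. Let $X=\pm1$ and $a_t(x)=c_tx$, with tiny $c_t$ and $\sum c_t^2=1$. If $A(x)=\eta x$, then $v_t=c_t/\eta$ gives zero mismatch, and a plan lasts until it has used sensing energy $\eta^2$. The reservoir changes by $\sum c_t(z_t-\bar z_t)/\eta$. Up to scale, it records the gap between the actual and nominal log odds.

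The reservoir starts empty, however. Pretending that it is full costs order $\eta$ in total variation, which forces $\eta\approx\varepsilon$ and gives $\varepsilon^{-2}$ plans. It is better to weaken the nominal signal by a fraction of order $\varepsilon$. This also costs order $\varepsilon$, but it saves up energy of order $\varepsilon$, so about $1/\varepsilon$ plans suffice.

## 4 Analysis

We first find the exact law of the nominal observations.

**Lemma 1.** *Given $X=x$ and $\bar z_{1:t-1}$, the variable $\bar z_t$ has law $N(a_t(x)-\lambda_tg_t(x),1)$.*

*Proof.* Fix $X=x$ and write $A$ for $A(x)$. Suppose that $y\sim N(A,I)$ given the nominal history at the start of a plan. This holds for the first plan.

Within the plan we claim that $y\sim N(CA,C)$, given also the $\bar w$'s drawn so far. If this holds before step $t$, then $\bar w_t$ is Gaussian with mean $\langle A,v_t\rangle$, variance $1$, and covariance $v_t$ with $y$. So $y-v_t\bar w_t$ is independent of $\bar w_t$, with mean $(C-v_tv_t^\top)A$ and covariance $C-v_tv_t^\top$. This proves the claim.

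The plan is independent of the noises $\xi_t,\zeta_t'$ of its own steps. Put
$$w_t'=(1-\lambda_t^2)^{1/2}(z_t-m_t)-\lambda_t\zeta_t'.$$
Given the output of CreatePlan, all the $w_t$ and $w_t'$ are independent Gaussians of variance $1$. Their means are $\lambda_t(a_t(x)-m_t)$ and $(1-\lambda_t^2)^{1/2}(a_t(x)-m_t)$. At every step,
$$\bar z_t=m_t+\lambda_t\bar w_t+(1-\lambda_t^2)^{1/2}w_t',$$
which has the stated law.

Finally, condition on all the $\bar w_t$ and $w_t'$. The refilled reservoir is Gaussian with covariance $C+\sum v_tv_t^\top=I$ and mean
$$CA+\sum\lambda_t(a_t(x)-m_t)v_t=A+\sum g_t(x)v_t.$$
This law depends only on $x$ and the nominal history, so the induction continues. ∎

Let $Q_x$ be the law of $\bar z_{1:T}$ given $X=x$. Let $P_x$ be the law of the observations when $\mu$ runs with full feedback. Write $P$ and $Q$ for the joint laws with $X$. The actions, the mismatches and $K$ are functions of the nominal sequence, so we may evaluate them under either law. The chain rule for KL divergence and Pinsker's inequality give

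$$\mathrm{TV}(P_x,Q_x)\le\frac12\Big(\mathbb E_{P_x}\sum_tg_t(x)^2\Big)^{1/2}.\tag{4}$$

It remains to choose rules that make both (3) and (4) small.

### 4.1 Continuous beliefs

**Lemma 2.** *Suppose $a_t(x)=o_t+\sum_j\langle c_{t,j},\theta_j(x)\rangle$, with finitely many blocks $\theta_j(x)\in\mathbb R^{d_j}$. Suppose $\mathbb E|\theta_j(X)|\le r_j$ and $\sum_t|c_{t,j}|^2\le\Gamma_j$ along every action sequence. Given $\varepsilon_j>0$, put $Y_j=r_j\sqrt{\Gamma_j}/\varepsilon_j$. Then a scheduled policy imitates $\mu$ within $\sum_j\varepsilon_j$ and always has*
$$K\le2\sum_j\min\{\sqrt{d_j}\,Y_j,\;Y_j^2\}.$$

*Proof.* Let $D=\sum d_j$, and let $\Pi_j:\mathbb R^D\to\mathbb R^{d_j}$ select block $j$. Set
$$\rho_j=\min\{1,4\sqrt{d_j}/Y_j\},\qquad\eta_j=\frac{2\varepsilon_j}{r_j\sqrt{\rho_j}}.$$
We maintain $A(x)=\sum_j\eta_j(\Pi_j-Z_j)^\top\theta_j(x)$, starting from $Z_j=\Pi_j$. With $m_t=o_t$, the mismatch is $g_t(x)=\sum_j\langle\gamma_{t,j},\theta_j(x)\rangle$, where
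$$\gamma_{t,j}=\lambda_tc_{t,j}-\eta_j(\Pi_j-Z_j)v_t.$$
Every step is balanced, with the equations

$$\gamma_{t,j}=\rho_j\eta_jZ_jv_t\quad\text{for all }j.\tag{5}$$

Fix a block and drop its index. A plan with $S=\sum v_tv_t^\top\preceq I$ replaces $Z$ by $Z'=Z(I-\rho S)$. In particular, the operator norm of $Z$ never exceeds $1$.

*The mismatch.* We have
$$ZZ^\top-Z'Z'^\top=Z(2\rho S-\rho^2S^2)Z^\top\succeq\rho ZSZ^\top.$$
By (5), the sum of $\gamma_t\gamma_t^\top$ over the plan is $\rho^2\eta^2ZSZ^\top$. Summing over plans gives $\sum_t\gamma_t\gamma_t^\top\preceq\rho\eta^2I$. The triangle inequality across blocks now yields
$$\Big(\sum_tg_t(x)^2\Big)^{1/2}\le\sum_j\sqrt{\rho_j}\,\eta_j|\theta_j(x)|.$$
Averaging (4) over $X$ proves the imitation bound.

*The count.* Equation (5) says $\Pi v_t=\lambda_tc_t/\eta+(1-\rho)Zv_t$. Take the inner product with $\Pi v_t$ and use $2ab\le a^2+b^2$ to get
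$$|\Pi v_t|^2\le|c_t|^2/\eta^2+2(1-\rho)\langle\Pi v_t,Zv_t\rangle.$$
Over one plan, the inner products sum to $\operatorname{tr}((Z-Z')\Pi^\top)/\rho$. These sums telescope, and $|\operatorname{tr}(Z\Pi^\top)|\le d$. Therefore
$$\sum_t|\Pi v_t|^2\le\frac{\rho Y^2}{4}+\frac{4(1-\rho)d}{\rho}\le2\min\{\sqrt d\,Y,Y^2\}.$$
Summing over blocks and applying (3) finishes the proof. ∎

**Theorem 1.** *Let $\mu$ be any feedback policy for model (1), and let $0<\varepsilon<1/2$. A scheduled policy imitates $\mu$ within $\varepsilon$ and satisfies the following bound on every run.*

1. *In a linear problem, $K\le2r\sqrt{d\Gamma}/\varepsilon$.*
2. *In a smooth problem with $s>n/2$, for a constant $C_0=C_0(n,s,\Gamma)$,*
$$K\le C_0\begin{cases}\varepsilon^{-1},&s>n,\\ \varepsilon^{-1}\log^2(1/\varepsilon),&s=n,\\ \varepsilon^{-n/s},&s<n.\end{cases}$$

*Proof.* The first part is Lemma 2 with one block.

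For the second, let $\lesssim$ hide constants depending on $n,s,\Gamma$. Truncate each Fourier series to $|k|_\infty<2^J$. By Cauchy–Schwarz, the squared truncation errors sum over $t$ to $\lesssim2^{J(n-2s)}$, uniformly in $x$. As in (4), for large $J$ this changes the law of $(X,u_{1:T})$ under any policy by at most $\varepsilon/4$. It therefore suffices to imitate $\mu$ within $\varepsilon/2$ in the truncated problem, with a count independent of $J$.

Use the real orthonormal Fourier basis. Let block $0$ be the constant function, and let block $j\ge1$ contain the frequencies $2^{j-1}\le|k|_\infty<2^j$. Then $d_j\lesssim2^{jn}$, $r_j^2\lesssim2^{jn}$ and $\Gamma_j\lesssim2^{-2js}$. Lemma 2 gives
$$K\lesssim\sum_j\min\{2^{j(n-s)}/\varepsilon_j,\;2^{j(n-2s)}/\varepsilon_j^2\}.$$

If $s>n$, take $\varepsilon_j=\varepsilon/(8(1+j)^2)$ and use the first term.

If $s<n$, put $j_*=\lceil s^{-1}\log_2(1/\varepsilon)\rceil$ and take $\varepsilon_j=\varepsilon/(8(1+|j-j_*|)^2)$. Use the first term for $j\le j_*$ and the second for $j>j_*$. Both sums are $\lesssim2^{j_*n}\lesssim\varepsilon^{-n/s}$.

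If $s=n$, do the same, except that $\varepsilon_j=\varepsilon/(4(1+j_*))$ for $j\le j_*$. In every case $\sum\varepsilon_j\le\varepsilon/2$. ∎

### 4.2 Discrete beliefs

For discrete beliefs no energy bound is needed, because strong evidence removes hypotheses from contention. Fix $\kappa>0$ and define
$$\Psi(p,\kappa)=\sum_i\min\{p_i,\sqrt{\kappa p_i}\},\qquad G=\sum_{p_i\ge\kappa}\sqrt{p_i/\kappa}.$$
Let $\bar b_t$ be the nominal belief, obtained by applying Bayes' rule for model (1) to $\bar z_{1:t}$. Give hypothesis $i$ the weight
$$\sigma_i=(p_i/\kappa)^{1/4}\,(\bar b_t(i)/p_i)^{1/6}.$$
Call $i$ *live* as long as its weight has never been below $1$. The reservoir has one coordinate for each initially live hypothesis, that is, each $i$ with $p_i\ge\kappa$.

Step $t$ uses the weights and live set from time $t-1$. Put $L_i=\bar b_t(i)/\bar b_{t-1}(i)$ and
$$H_i=1-\mathbb E_P[\sqrt{L_i}\mid\bar z_{1:t-1}],\qquad H=\sum_{i\text{ live}}\sigma_i^2H_i.$$
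Let $m_t=a_t(i_*)$, where $i_*$ minimizes $H_i$ among live hypotheses. If none is live, let $m_t=0$. If $H>1/8$, the step is direct. Otherwise it is balanced, with the equations

$$v_{t,i}=\sigma_i^3g_t(i)\ \text{ for live }i,\qquad v_{t,i}=0\ \text{ for the other coordinates}.\tag{6}$$

The next proof uses Lemma 5 from the appendix.

**Lemma 3.** *Under this rule, $\mathbb E_P\big[\sum_t|v_t|^2+\#\{\text{direct steps}\}\big]\le100G$.*

*Proof.* For each coordinate $i$, form the running sums
$$\alpha_i=\sum_t\big[2\lambda_t(a_t(i)-m_t)g_t(i)-g_t(i)^2\big],\qquad\beta_i=\sum_tg_t(i)v_{t,i}.$$
Over any initial part of a plan, Cauchy–Schwarz and $\sum|v_t|^2\le1$ give
$$\Big|A(i)+\sum g_t(i)v_t\Big|^2\le|A(i)|^2+\sum\big[2g_t(i)\langle A(i),v_t\rangle+g_t(i)^2\big].$$
By (2), the last sum is the increase in $\alpha_i$. So $\alpha_i\ge|\sum_tg_t(i)v_t|^2\ge\beta_i^2$ at all times. Every term of the potential
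$$\Phi=\sum_{i\text{ live}}\big(\sigma_i^4\alpha_i-2\sigma_i^3\beta_i+100\sigma_i^2\big)$$
is therefore nonnegative. Initially $\Phi=100G$. We update $\Phi$ in three stages at each step.

*First update $\alpha$ and $\beta$.* At a balanced step, (6) bounds the change in $\Phi$ by
$$\sum_{i\text{ live}}\big[2\lambda_t\sigma_i(a_t(i)-m_t)v_{t,i}-2v_{t,i}^2\big]\le\sum_{i\text{ live}}\sigma_i^2(a_t(i)-m_t)^2-|v_t|^2.$$
Each live $H_i$ is at most $1/8$, so Lemma 5 bounds this by $64H-|v_t|^2$. At a direct step the change is $0\le64H-1$.

*Next update the weights.* The function $e(\gamma)=1-\mathbb E_P[L_i^\gamma\mid\bar z_{1:t-1}]$ is concave and vanishes at $0$ and $1$. Since $e(1/2)=H_i$, both $e(1/3)$ and $e(2/3)$ are at least $\frac23H_i$. The conditional expected change in term $i$ is
$$-\sigma_i^4\alpha_ie(\tfrac23)+2\sigma_i^3\beta_iH_i-100\sigma_i^2e(\tfrac13).$$
This is at most
$$\sigma_i^2H_i\big[-\tfrac23(\sigma_i\beta_i)^2+2\sigma_i\beta_i-\tfrac{200}3\big]\le-64\sigma_i^2H_i.$$

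*Finally remove the hypotheses that are no longer live.* This cannot increase $\Phi$.

In conditional expectation, $\Phi$ thus falls by at least $|v_t|^2$ at a balanced step and by at least $1$ at a direct step. Sum over $t$ and use $\Phi\ge0$. ∎

The same estimate controls the mismatch.

**Lemma 4.** *Under this rule, $\mathrm{TV}(P,Q)\le6\Psi(p,\kappa)$.*

*Proof.* We bound $\sum_ip_i\mathrm{TV}(P_i,Q_i)$. A hypothesis with $p_i<\kappa$ contributes at most $p_i$.

For the others, $\bar b_t(i)/p_i$ is the density of $P_i$ with respect to $P$ on histories of length $t$. This density is below $(\kappa/p_i)^{3/2}$ when $i$ ceases to be live. That event therefore has $P_i$-probability at most $(\kappa/p_i)^{3/2}\le\sqrt{\kappa/p_i}$.

Let $B_i=\mathbb E_{P_i}\sum_t\mathbf 1\{i\text{ live at step }t\}\,g_t(i)^2$. Apply the argument for (4) to the law that follows $Q_i$ while $i$ is live and follows $P_i$ afterwards. This law agrees with $Q_i$ on the histories where $i$ stays live, so
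$$\mathrm{TV}(P_i,Q_i)\le\sqrt{\kappa/p_i}+\tfrac12\sqrt{B_i}.$$
By (6) and the same change of measure,
$$\sum_{p_i\ge\kappa}(p_i/\kappa)^{3/2}B_i=\mathbb E_P\sum_t|v_t|^2\le100G.$$
Cauchy–Schwarz gives $\sum p_i\sqrt{B_i}\le\kappa\sqrt G\sqrt{100G}$. These hypotheses contribute at most $6\kappa G=6\sum_{p_i\ge\kappa}\sqrt{\kappa p_i}$. ∎

**Theorem 2.** *Let $\mu$ be any feedback policy for a discrete problem in model (1).*

1. *For every $\kappa>0$, a scheduled policy has $\mathbb E[R-\kappa K]\ge\mathbb E_\mu R-212\,\Psi(p,\kappa)$.*
2. *If there are $N$ hypotheses and $0<\varepsilon<1$, a scheduled policy imitates $\mu$ within $\varepsilon$ and always has $K\le10^4N/\varepsilon$.*

*Proof.* For the first part, run the algorithm but allow only $\lfloor1/\kappa\rfloor$ re-plans. Pad each plan with default actions for use if a re-plan is refused. In terms of the unrestricted run, the net reward is at least
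$$F=R\,\mathbf 1\{\kappa K\le1\}-\min\{\kappa K,1\}.$$
We have $|F|\le1$ and $F\ge R-2\kappa K$. Lemmas 3 and 4 give
$$\mathbb E_QF\ge\mathbb E_PF-12\Psi\ge\mathbb E_\mu R-200\kappa G-12\Psi,$$
and $\kappa G\le\Psi$.

For the second part, note that $G\le\sqrt{N/\kappa}$ and $\Psi\le\sqrt{\kappa N}$ for every prior on $N$ hypotheses. Run stages $j=0,1,\dots$ with $\kappa_j=4^j\varepsilon^2/(144N)$. Each stage starts with a fresh reservoir and uses the current nominal belief as its prior. It ends after $\lceil400\sqrt{N/\kappa_j}\rceil$ re-plans. Once $\kappa_jN\ge1$, finish with $\lambda_t=1$, $v_t=0$ and $m_t=0$, which needs no further re-plan. The total count is at most $\sum_j401\sqrt{N/\kappa_j}<10^4N/\varepsilon$.

Under $P$, the nominal belief is the true conditional law of $X$. Lemma 3 and Markov's inequality then show that stage $j$ is reached with $P$-probability at most $4^{-j}$. Couple $P$ and $Q$ stage by stage. By Lemma 4, they first disagree in stage $j$ with probability at most $4^{-j}\cdot6\sqrt{\kappa_jN}$. This also holds when $\kappa_jN\ge1$, since the second factor then exceeds $1$. These bounds sum to at most $\varepsilon$. ∎

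## 5 Lower bounds

The following bounds apply to all re-planning policies, including those that monitor the exact belief after every observation.

**Theorem 3.** *There is an absolute constant $c>0$ for which the following hold in model (1), with rewards in $[0,1]$.*

1. *For every discrete prior $p$ and every $\kappa>0$, there is a problem with that prior on which every re-planning policy satisfies*
$$V^*-\mathbb E[R-\kappa K]\ge c\sum_{p_i\le1/2}\min\{p_i,\sqrt{\kappa p_i}\}.$$
2. *Let $\varepsilon\le c$. Achieving $\mathbb ER\ge V^*-\varepsilon$ requires $\mathbb EK\ge cN/\varepsilon$ on some problem with $N\ge2$ hypotheses. It requires $\mathbb EK\ge cd^{3/2}/\varepsilon$ on some linear problem with $r^2=\Gamma=d$.*
3. *Let $s>n/2$, and let $\varepsilon$ be small enough in terms of $n$ and $s$. The same accuracy requires $\mathbb EK\ge c_{n,s}\,\varepsilon^{-\max(1,n/s)}$, with $c_{n,s}>0$, on some smooth problem with $\Gamma=1$. If $0\le s<n/2$ and $\varepsilon\le1/6$, no finite bound covers all smooth problems with $\Gamma=1$.*

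*Proof.* In each construction the sensor follows a fixed schedule, and the action after each observation is an irrevocable report. After that observation, a policy must either re-plan or use a report chosen before seeing it. The value of $c$ may change from line to line.

*Discrete beliefs.* Choose finitely many hypotheses with $p_i\le1/2$ that carry at least half of the stated sum. Give each a phase of $\ell_i=\lceil\sqrt{p_i/\kappa}\rceil$ steps, with $a_t(x)=\mathbf 1\{x=i\}/\sqrt{\ell_i}$. Reports lie in $[0,1]$, and
$$1-R=\sum_i\frac1{2\ell_i}\sum_{t\in\text{phase }i}\big[\mathbf 1\{X=i\}(1-u_{t+1})^2+p_iu_{t+1}^2\big]\in[0,1].$$
If $q$ is the posterior probability of $i$, the best report in phase $i$ is $u^*=q/(q+p_i)$. A report $u$ adds at least $p_i(u-u^*)^2/(2\ell_i)$ to the conditional expected loss.

Let $O_t$ be the posterior odds of $i$ divided by the prior odds. Let $L_j$ now denote the likelihood ratio of hypothesis $j$ against pure noise up to time $t$. Then $O_t=L_i/M$, where $M$ is a convex combination of the $L_j$ with $j\ne i$. Under pure noise, $L_i$ and $M$ are independent, with $\mathbb E_0M^2\le e$ and $\mathbb E_0L_i^{-1}\le e$. Consequently,
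$$\mathbb E[O_t\mid X\ne i]=1,\qquad\mathbb E[O_t^{-1}\mid X\ne i]=\mathbb E_0[M^2/L_i]\le e^2.$$
By Markov's inequality, the event that $X\ne i$ and $|\log O_{t-1}|\le4$ has probability at least $3/8$.

On this event $z_t$ is a fresh standard normal variable. Moreover,
$$u^*=\frac{O_t}{1-p_i+(1+p_i)O_t},\qquad O_t=O_{t-1}\,e^{z_t/\sqrt{\ell_i}-1/(2\ell_i)}.$$
So $u^*$ has derivative at least $c/\sqrt{\ell_i}$ for $z_t\in[-2,2]$. Apply Lemma 6 of the appendix with $w=p_i$ at each step. The excess loss and re-planning cost of phase $i$ total at least $c\min\{p_i,\sqrt{\kappa p_i}\}$ in expectation. This proves part 1.

*Linear observations.* Let $\theta$ be uniform on $\{-1,1\}^d$. Phase $i$ has $\ell$ steps with $a_t=\theta_i/\sqrt\ell$, where $\ell$ is chosen below. Reports lie in $[-1,1]$, and the phase has loss
$$\Lambda_i=\frac1{4\ell}\sum_{t\in\text{phase }i}(u_{t+1}-\theta_i)^2\in[0,1].$$
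The posterior mean $u^*$ is the hyperbolic tangent of the running sum of $z_t/\sqrt\ell$ in the phase. Let $1-\pi$ be the expected loss from reporting $u^*$. Each phase has total energy $1$, so $\pi\in[3/4,1-c]$ for every $\ell$.

The running sum lies in $[-3,3]$ with probability at least $3/4$ at each step. So for any $w>0$ and $\ell=\lceil\sqrt{w/\kappa}\rceil$, Lemma 6 gives

$$\mathbb E\Big[\frac w{4\ell}\sum_{t\in\text{phase }i}(u_{t+1}-u^*_{t+1})^2+\kappa K_i\;\Big|\;\text{earlier phases}\Big]\ge c\min\{w,\sqrt{\kappa w}\},\tag{7}$$

where $K_i$ counts the re-plans in phase $i$.

Given $\theta$ and the actions, let $B_i$ be independent Bernoulli variables with means $1-\Lambda_i$. Put $S_i=B_1+\dots+B_i$. Define $R$ as the conditional probability that $S_d\ge d\pi$.

Condition on the policy's seed and on all variables of the earlier phases. Then $B_i$ has mean $\pi-e_i$, where $e_i\ge0$ is the conditional expectation of $\frac1{4\ell}\sum(u-u^*)^2$ over phase $i$. Let $f_i(k)=\Pr(k+\mathrm{Bin}(d-i,\pi)\ge d\pi)$. Telescoping gives
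$$f_0(0)-\mathbb ER=\mathbb E\sum_i\omega_ie_i,\qquad\omega_i=f_i(S_{i-1}+1)-f_i(S_{i-1})\ge0.$$
In particular $V^*=f_0(0)$.

Let $\tau$ be the first $i$ with $|S_i-i\pi|>3\sqrt d$, capped at $\lfloor d/2\rfloor$. For $i\le\tau$, the number $\omega_i$ is a point probability of $\mathrm{Bin}(d-i,\pi)$ within $3\sqrt d+2$ of its mean. By Stirling's formula, $\omega_i\ge w:=c_1/\sqrt d$ when $d\ge d_0$, for absolute constants $c_1$ and $d_0$. Use this $w$ to choose $\ell$.

If $\mathbb E\sum_{i\le\tau}e_i\ge\sqrt d/2$, the loss is at least $c_1/2$. Otherwise $\sum_{i\le\tau}e_i\le2\sqrt d$ with probability at least $3/4$. By Kolmogorov's inequality, the martingale $S_i-i\pi+\sum_{j\le i}e_j$ stays within $\sqrt d$ of zero for $i\le d/2$ with probability at least $7/8$. Hence $\tau=\lfloor d/2\rfloor$ with probability at least $1/2$, and we sum (7) over $i\le\tau$. In both cases,
$$V^*-\mathbb E[R-\kappa K]\ge c\min\{1,\sqrt{\kappa d^{3/2}}\}.$$
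For $d<d_0$, the same bound follows from (7) with a single phase, $w=1$ and $R=1-\Lambda_1$.

*From costs to counts.* We now have lower bounds of the form $c\min\{1,\sqrt{\kappa W}\}$. Here $W=N$ for the uniform prior on $N$ hypotheses, and $W=d^{3/2}$ for linear problems. For $\varepsilon\le c/2$, choose $\kappa=4\varepsilon^2/(c^2W)$. A policy with loss at most $\varepsilon$ must have $\kappa\,\mathbb EK\ge\varepsilon$. This proves part 2.

*Smooth observations.* The single-phase example gives the bound $c/\varepsilon$: take $\theta(x)=\cos2\pi x_1$ and a prior on two points with $x_1\in\{0,1/2\}$.

For the other bound, fix a smooth bump that takes both values $+1$ and $-1$. Place $N$ disjoint copies $\psi_i$ of width $b\asymp N^{-1/n}$ on the torus. By scaling, $\|\psi_i\|_{H^s}^2=O(b^{n-2s})$. Let $X$ be uniform on $2N$ points $(i,\pm)$ at which $\psi_i=\pm1$. At step $i$, let $a_i=\delta\psi_i$ with $\delta=c_2N^{-s/n}$. A small enough $c_2=c_2(n,s)\le1$ makes the total energy at most $1$.

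The report $\hat u_i$ after step $i$ is a sign. At $X=(i,\pm)$, the reward is $1$ if $\hat u_i=\pm1$ respectively, and $0$ otherwise. Reporting the sign of $z_i$ shows that $V^*\ge1/2+\delta/3$.

Put $\Delta(z)=2e^{-\delta^2/2}\sinh(\delta z)$. Every policy has
$$\mathbb ER-\frac12=\frac1{4N}\sum_i\mathbb E_0[\hat u_i\Delta(z_i)].$$
Since $\mathbb E_0\Delta=0$, we may subtract from $\hat u_i$ the report that was planned before $z_i$ arrived. The difference vanishes unless the policy re-plans at step $i$. Also $\mathbb E_0\Delta^2=4\sinh(\delta^2)\le5\delta^2$. The observation law has density at least $e^{-1/2}$ against pure noise, so $\mathbb E_0K\le2\,\mathbb EK$. Cauchy–Schwarz now gives
$$\mathbb ER-\tfrac12\le2\delta\sqrt{\mathbb EK/N}.$$
A loss of at most $\delta/6$ therefore requires $\mathbb EK\ge N/144$. Take $N=\lfloor(c_2/(6\varepsilon))^{n/s}\rfloor$.

If $s<n/2$, the norms of the bumps tend to zero with their width. We may then take $\delta=1$ with $N$ arbitrary. ∎

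## 6 Discussion

For deterministic dynamics and Gaussian sensor noise, Theorems 1–3 establish the table in Section 1. They also show that $\Psi(p,\kappa)$ is, up to absolute constants, the worst-case loss from paying $\kappa$ per re-plan, for each discrete belief with no mass above $1/2$. For a fixed finite belief and small $\kappa$, this is $\sqrt\kappa\sum_i\sqrt{p_i}$. The demand that a belief places on a re-planner is thus governed by its Rényi entropy of order $1/2$.

The upper bounds use scheduled policies, while the lower bounds allow any trigger. Wherever they match, monitoring the belief during execution improves the worst-case count by at most a constant factor. In particular, the lower bounds apply to the algorithm of [11] for every threshold and every number of samples. We do not claim that it attains the upper bounds.

These results count how often observations must reach the planner. They do not make a good feedback policy easier to compute, and particular tasks may need far fewer re-plans. A logarithmic gap remains at $s=n$, and we have not treated $s=n/2$. The reservoir relies on both parts of the model: determinism makes old evidence about $X$ interchangeable with new evidence, and Gaussian noise lets that evidence be split exactly. Our proofs do not cover process noise or other sensor noise laws.

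## Appendix

**Lemma 5.** *In the notation of Section 4.2, if $i$ is live and $H_i\le1/8$, then $(a_t(i)-m_t)^2\le64H_i$.*

*Proof.* The number $H_i$ is the squared Hellinger distance between $N(a_t(i),1)$ and the predictive law of $\bar z_t$ under $P$. Since $H_{i_*}\le H_i$, the triangle inequality gives
$$1-e^{-(a_t(i)-m_t)^2/8}\le\big(\sqrt{H_i}+\sqrt{H_{i_*}}\big)^2\le4H_i\le\tfrac12.$$
Now use $-\log(1-x)\le2x$ on $[0,1/2]$. ∎

**Lemma 6.** *Let $w,\kappa>0$, $B\ge1$ and $\ell=\lceil\sqrt{w/\kappa}\rceil$. Suppose that on $[-2,2]$ the variable $z$ has density at least $1/B$, and that $\psi'\ge1/(B\sqrt\ell)$ there. Then for every fixed $u$,*
$$\mathbb E\min\Big\{\kappa,\frac w\ell(u-\psi(z))^2\Big\}\ge\frac{\min\{w,\sqrt{\kappa w}\}}{2B^3\ell}.$$

*Proof.* If $u\le\psi(0)$, then $|u-\psi(z)|\ge1/(B\sqrt\ell)$ on $[1,2]$. Otherwise the same holds on $[-2,-1]$. Each interval has probability at least $1/B$. Since $w/\ell^2\le\kappa$, the expectation is at least $w/(B^3\ell^2)$. Finally, $\ell\le2\max\{1,\sqrt{w/\kappa}\}$. ∎
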